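# PROCESSING NETWORKS: A POLYNOMIAL PIVOT RULE FOR A FIXED NUMBER OF PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

In a processing network certain nodes divide or combine flow in prescribed proportions. Consider the minimum cost flow problem in such a network with $m$ arcs, rational data, finite capacity bounds and a fixed number $p$ of processing nodes, each of arbitrary order. A deterministic pivot rule for the primal simplex method is given with the following properties:

1. From every feasible basis it reaches an optimal basis in $O(m^{7p+\beta})$ pivots, degenerate ones included. Here $\beta$ is a very large absolute constant. The bound does not depend on proportions, costs or capacities.
2. The pivots are selected in time polynomial in the input size. The selection uses linear programming as a subroutine.
3. Pivot count and running time remain polynomial when the arcs have gains and $O(\log m)$ arbitrary side constraints are added. They are also polynomial for every perturbation of fixed rank of a generalized network matrix.

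The proof rests on an inequality between the face numbers of the flow polytope and on a weighted, constructive form of an argument of Kalai.

## 1. Introduction

A processing network is a flow network in which some nodes split their throughput, or compose it, in given proportions. Koene [10] described the bases of such a network in order to specialize the primal simplex method to it. Specializations followed in [11] and [2]. They use the basis structure to make a single pivot cheap. The subject of this paper is the number of pivots.

For pure networks Orlin [16] gave a primal pivot rule with polynomially many pivots. For generalized networks Kalai [8] proved that the flow polytope has polynomial diameter (see also [5]). The hypothesis of his argument fails as soon as there is one processing node of large order. Bounds for totally unimodular matrices, or in terms of subdeterminants [4,6], do not cover arbitrary proportions. The published bounds for general polytopes are quasi-polynomial [9,12], and the polynomial bound of Natura [14] concerns circuit walks, which need not follow edges. Network problems with a fixed number of additional variables or constraints have strongly polynomial algorithms [3,15], but these are not simplex methods. I know of no published polynomial bound on the number of pivots, even for one processing node with arbitrary order and proportions.

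It is shown here that for every fixed number of processing nodes, and finite capacity bounds, polynomially many pivots suffice from any feasible basis. For rational data these pivots can be found in polynomial time. Since the rule solves auxiliary linear programs, it is not a faster way to compute an optimal flow.

Chapter 2 formulates the problem. Chapter 3 reviews the facts behind Kalai's bound and shows where they fail. Chapter 4 develops the pivot rule. The resulting theorems are stated in chapter 5.

## 2. Mathematical formulation

Let a directed graph be given, with a flow variable on each arc and a conservation equation at each node. At a *refining node* the flows on the outgoing arcs are fixed positive fractions of the throughput. At a *blending node* this holds for the incoming arcs. These nodes are the *processing nodes*. The arcs concerned are the *processing arcs*, and their number at a node is its *order*. One of them is chosen as *representative arc*; its flow determines the others. The remaining arcs are *transportation arcs*.

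The minimum cost flow problem has the form

$$(1)\qquad \text{minimize } cx \quad\text{subject to}\quad Tx=b,\quad \ell\le x\le u,\quad x\in\mathbb R^m .$$

It is assumed that $m\ge2$, that the bounds are finite, and that the data are rational with total encoding length $L$. Redundant rows of $T$ are removed.

Only one property of $T$ will be used. Problem (1) is of *type* $(p,r)$ if there are a $p\times m$ matrix $Y$ and a matrix $E$ with at most two nonzero entries per column such that

$$(2)\qquad \ker T\cap\ker Y \text{ is a subspace of }\ker E\text{ of codimension at most } r .$$

There are two main examples.

1. *A network with $p$ processing nodes and $r$ side constraints is of type $(p,r)$*, also when its transportation arcs have gains. Let $Yx$ list the flows on the representative arcs. In $E$, a transportation arc keeps its column of the conservation equations, and a processing arc has a single 1 in a row of its own. A slack variable of a side constraint has a zero column.
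2. *If $T=E+R$, with $E$ as above and $R$ of rank $p$, the problem is of type $(p,p)$.* Let the rows of $Y$ span the row space of $R$.

A *basis* is understood to specify at which bound each nonbasic variable lies. In a *pivot*, a nonbasic variable whose reduced cost has a strictly improving sign is released. It is moved until the ratio test stops it, and a bound attaining the minimum ratio takes the place of the released one. This may be the other bound of the same variable. The step length may be zero. A feasible basis is *optimal* if no reduced cost has an improving sign.

Degeneracy is handled by the usual perturbation [1]. Fix the feasible starting basis. Number the $2m$ bounds so that those at which its nonbasic variables lie come last, and relax bound number $f$ by $\varepsilon^f$. Let $P$ be the resulting polytope, $s_f$ the slack of the relaxed bound $f$, and $D=m-\operatorname{rank}T$.

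**Lemma 1:** One can compute in polynomial time an $\varepsilon>0$ with the following properties.

- $P$ has dimension $D$, and exactly $D$ bounds are tight at each vertex.
- Each vertex gives a feasible basis of (1), and the starting basis comes from a vertex $v_0$.
- An edge along which $c$ strictly decreases gives a pivot of (1).
- A vertex minimizing $c$ gives an optimal basis.

**Proof:** A feasible point of (1) satisfies all relaxed bounds strictly, so $\dim P=D$. Take any basis, and a bound $f$ other than the $D$ bounds that define it. At the perturbed basic solution, $s_f$ is a polynomial in $\varepsilon$. Its constant term is the unperturbed slack, and $\varepsilon^f$ has coefficient 1. By Cramer's rule all coefficients have polynomial encoding length. So for a suitable $\varepsilon=2^{-L^{O(1)}}$ all these polynomials are nonzero and have the sign of their lowest term.

Hence every vertex has exactly $D$ tight bounds, and its basis is feasible for (1). By the numbering, all these polynomials are positive for the starting basis.

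Reduced costs do not depend on $\varepsilon$. This proves the last statement, and shows that a decreasing edge releases an improving variable. Both bases of such an edge are feasible for (1), and the slack of the new tight bound decreases in the direction of the edge. That bound therefore attains the minimum ratio in (1). □

A path in the graph of $P$ is *descending* if $c$ strictly decreases along each of its edges. It remains to find a short descending path from $v_0$ to a vertex minimizing $c$. We may assume $D\ge1$.

All faces below are nonempty. For a face $F$, let $I(F)$ be the set of bounds tight on all of $F$, and put

$$n_j(F):=\text{the number of faces of codimension } j \text{ in } F .$$

Since $P$ is simple, $n_j(F)$ also counts the sets of $j$ bounds outside $I(F)$ that are tight at a common point of $F$. Thus $n_0(F)=1$, and

$$(3)\qquad n_j(H)\le n_j(F)\ \text{ for faces } H\subseteq F,\qquad \sum_{H\text{ facet of }F}n_j(H)=(j+1)\,n_{j+1}(F).$$

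## 3. Faces in pure and generalized networks

Kalai's bound [8] rests on two elementary facts. Both are needed later, so proofs are included. The first says that a network with few independent cycles has few series classes of arcs.

**Lemma 2:** Let $E$ have at most two nonzero entries per column, and let $k=\dim\ker E$. The coordinate functions that do not vanish on $\ker E$ fall into at most $3k$ classes of functions that are proportional on $\ker E$.

**Proof:** Use induction on the number of columns. Delete the columns whose coordinate vanishes on the kernel, and then delete dependent rows. Every remaining row has at least two nonzero entries.

If a row has exactly two, it makes two coordinates proportional. Substituting one for the other merges their columns into one column, again with at most two nonzero entries. Neither $k$ nor the number of classes changes, so induction applies.

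Otherwise let $m'$ columns remain. There are $m'-k$ rows, each with at least three nonzero entries. Hence $3(m'-k)\le 2m'$, that is, $m'\le3k$. □

**Lemma 3:** Let $S_1,\dots,S_q$ be subsets of a set of at most $\mu$ elements. Suppose that each has at least $\sigma>0$ elements, and that any two share at most $\sigma^2/(2\mu)$ elements. Then $q\le2\mu/\sigma$.

**Proof:** Put $Z=\sum_i|S_i|\ge q\sigma$. By the Cauchy–Schwarz inequality,

$$\frac{Z^2}{\mu}\le\sum_{i,j}|S_i\cap S_j|\le Z+\frac{q^2\sigma^2}{2\mu}\le Z+\frac{Z^2}{2\mu}.$$

So $Z\le2\mu$. □

In a pure or generalized network, Lemma 2 shows that a face of dimension $d$ has at most $6d$ facets. By Lemma 3, among a large enough constant number of its vertices, two share a constant fraction of their facets. A path can therefore be shortened to a bounded number of moves inside faces whose dimension is smaller by a constant factor. Recursion gives a polynomial bound.

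One processing node destroys the first step. Take a directed cycle on nodes $1,\dots,q$. Let a refining node draw a flow $y\in[0,1]$ from node $q$ and return $y/q$ to each node of the cycle. If arc $(q,1)$ carries $z$, then arc $(i,i+1)$ carries $z+\theta_iy$, where $\theta_i=i/q$. Give this arc the lower bound $\theta_i-\theta_i^2/2$, and choose all other bounds loose. The $q-1$ resulting lines are tangent to the parabola $z=(1-y)^2/2$. So the flow polytope has dimension 2 and at least $q-1$ facets.

## 4. Pivot sequences in processing networks

From here on, (1) is of type $(p,r)$. A face of dimension $d$ may have many facets. It will turn out that faces can be weighted so that all facets of a face together weigh only $O(d)$ times as much as the face itself. This is enough for a recursion.

### 4.1. Some properties of the faces

The following inequality replaces the bound $n_1(F)\le6d$. The use of a lexicographic minimum in its proof comes from the standard proof of the fractional Helly theorem [13, section 8.1].

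**Lemma 4:** Let $F$ be a face of dimension $d$, and put $B=6(d+r)+p$. For every $j\ge p$,

$$n_j(F)\le\binom{B}{j-p}\,n_p(F).$$

**Proof:** For $f\notin I(F)$ and $y\in\mathbb R^p$ define

$$R_f:=\{Yx \mid x\in F,\ s_f(x)=0\},\qquad S(y):=\{f\notin I(F)\mid y\in R_f\}.$$

Each $R_f$ is compact and convex. Since all vertices are nondegenerate, a sufficiently small change in the values of the bounds outside $I(F)$ does not change the numbers $n_j(F)$. It will first be shown that, after a suitable such change,

$$(4)\qquad |S(y)|\le B\quad\text{for all } y .$$

Let $W$ consist of the vectors of $\ker E$ that vanish on the variables fixed by $I(F)$. Let $W_0$ consist of the directions $z$ of $F$ with $Yz=0$. By (2), $W_0$ is a subspace of $W$ of codimension at most $r$. Hence $\dim W\le d+r$.

Apply Lemma 2 to $E$ without the columns of the fixed variables. The linear part of a slack is plus or minus a coordinate. So the bounds outside $I(F)$ fall into a *zero class*, whose linear parts vanish on $W$, and at most $6(d+r)$ other classes. Within each of the latter, the linear parts are positive multiples of each other on $W$.

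Fix $y$. In every nonzero class that meets $S(y)$, choose a *leader* in $S(y)$. Call the other members of $S(y)$ *followers*. For a follower $f$ in the zero class put $h_f=s_f$. For a follower $f$ with leader $g$ put $h_f=s_f-\lambda s_g$, where $\lambda>0$ makes the linear part vanish on $W$. In both cases $h_f$ is constant along $W_0$. On the affine hull of $F$ it is therefore an affine function of $Yx$.

This function vanishes at $y$. For the zero class that follows directly from $y\in R_f$. In the other case, $y\in R_f$ gives $h_f(y)\le0$, and $y\in R_g$ gives $h_f(y)\ge0$.

Suppose there are $p+1$ followers. Their functions $h_f$ are defined on a space of dimension at most $p$, so some nontrivial combination $\sum\alpha_fh_f$ is constant. The coefficients $\alpha_f$ can be fixed from the linear parts alone. The constant is then an affine function of the values of the bounds. It is not identically zero, because the value of a follower $f$ occurs in $h_f$ only.

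There are finitely many ways to choose $p+1$ followers and their leaders. So the bounds can be changed slightly so that none of these constants is zero. After this change $p+1$ functions $h_f$ never have a common zero. Every $S(y)$ then has at most $p$ followers, which proves (4).

Now let $\tau$ be a set of $j$ bounds counted by $n_j(F)$. The sets $R_f$, $f\in\tau$, have a common point. Let $y_\tau$ be the lexicographically smallest one. There is a subset $\sigma\subseteq\tau$ with $|\sigma|=p$ and $y_\sigma=y_\tau$. For $p=0$ this is trivial. For $p\ge1$, the points lexicographically smaller than $y_\tau$ form a convex set that misses $\bigcap_{f\in\tau}R_f$. By Helly's theorem it already misses the intersection of some $p$ of these sets, and these give $\sigma$.

The set $\sigma$ is counted by $n_p(F)$, and $\tau\setminus\sigma\subseteq S(y_\sigma)$. By (4), each $\sigma$ arises from at most $\binom B{j-p}$ sets $\tau$. □

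The *weight* of a face $F$ of dimension $d\ge1$ is defined as

$$\psi(F):=\sum_{j=0}^{2p} j!\;n_j(F)\,(48d)^{2p-j}.$$

Put $C=60$, $d_0=\max(1,p+r)$ and $V=(2m)^p\,2^{12d_0}$.

**Lemma 5:**

(a) $1\le\psi(H)\le\psi(F)$ for faces $H\subseteq F$ of positive dimension.

(b) If $F$ has dimension $d>d_0$, the weights of its facets add up to at most $Cd\,\psi(F)$.

(c) A face of dimension at most $d_0$ has at most $V$ vertices.

(d) $\psi(P)\le2(48m)^{2p}$.

**Proof:** Part (a) follows from (3) and $n_0=1$. Part (d) follows from $j!\,n_j(P)\le(2m)^j$ and $D\le m$.

For (b), write $n_j=n_j(F)$. By (3), the weights of the facets add up to at most

$$\sum_{j=0}^{2p}(j+1)!\,n_{j+1}\,(48d)^{2p-j}\ \le\ 48d\,\psi(F)+(2p+1)!\,n_{2p+1}.$$

Since $d\ge p+r$, Lemma 4 applies with $B\le12d$. It gives

$$(2p+1)!\,n_{2p+1}\le\binom{2p+1}{p}p!\,n_p\,(12d)^{p+1}\le 12d\cdot p!\,n_p\,(48d)^p\le12d\,\psi(F).$$

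For (c), a face of dimension $d\le d_0$ has $n_d$ vertices. If $d<p$, then $n_d\le(2m)^p$. Otherwise Lemma 4 gives $n_d\le2^Bn_p\le 2^B(2m)^p$, with $B\le12d_0$. □

The weight of a face can be computed by $m^{O(p+1)}$ linear feasibility tests, one for each set of at most $2p$ bounds. The matrices $E$ and $Y$ are not needed for this.

### 4.2. A guide sequence

The rule is guided by the parametric objective path of Gass and Saaty [7]. That path may be exponentially long, but any single point of it can be computed directly.

**Lemma 6:** There are an integer $M=2^{L^{O(1)}}$ and, for each face $F$, vertices $x_F(0),\dots,x_F(M)$ of $F$ such that:

(a) $x_P(0)=v_0$, and $x_P(M)$ minimizes $c$ on $P$.

(b) If $H\subseteq F$ is a face containing $x_F(i)$, then $x_H(i)=x_F(i)$.

(c) Either $x_F(i+1)=x_F(i)$, or a descending edge leads from $x_F(i)$ to $x_F(i+1)$.

The number $M$ and any single vertex $x_F(i)$ can be computed in polynomial time.

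**Proof:** Let $f_1,\dots,f_D$ be the bounds tight at $v_0$, and put $w=\sum_k\delta^ks_{f_k}$ with $\delta>0$. Then $v_0$ is the only minimizer of $w$ on $P$.

Choose a direction vector $z$ for every edge. In every two-dimensional face choose a direction $z\ne0$ with $cz=0$. All these vectors can be taken integral and of polynomial encoding length. The slope of $w$ along such a vector is a nonzero polynomial in $\delta$, because $s_{f_1},\dots,s_{f_D}$ are coordinates on the affine hull of $P$. For a suitable $\delta=2^{-L^{O(1)}}$ all these slopes are nonzero. Then $w$ is not constant on any edge, and $w+tc$ is not constant on any two-dimensional face, whatever the value of $t$.

So the minimizers of $w+tc$ on $F$ form a vertex or an edge. In the second case $c$ is not constant on that edge, and we select its endpoint with the smaller value of $c$.

Call $t$ *critical* if $w+tc$ is constant on some edge of $P$. Critical values are rational numbers of polynomial encoding length. Choose an integer $K=2^{L^{O(1)}}$ such that all of them are less than $K$ and distinct ones differ by more than $1/K$. Put $M=K^2$, and let $x_F(i)$ be the vertex selected for $t=i/K$. It can be computed by solving two linear programs [17].

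Part (b) is immediate. As $t$ increases, the selected vertex changes only on reaching a critical value, and then it moves along a descending edge. The interval $(i/K,(i+1)/K]$ contains at most one critical value, which proves (c). The vertex $x_P(M)$ minimizes $w+tc$ for all $t\ge K$, and hence minimizes $c$. □

By (b), two guide vertices that lie in a smaller face are also guide vertices of that face, in the same order. This is what allows shortcuts to be descending.

### 4.3. Linked vertices

Define the constants

$$\eta=\frac1{\lceil\sqrt{128C}\,\rceil},\qquad \gamma=\frac{\eta}{8C},\qquad \beta=\Big\lceil\frac1\gamma\ln\frac{16C}{\eta}\Big\rceil .$$

Fix a face $F$ of dimension $d>d_0$. A facet $H$ of $F$ has *level* 0 if $\psi(H)>\eta\,\psi(F)$. It has *level* $k\ge1$ if

$$\eta\,2^{-k}\psi(F)<\psi(H)\le\eta\,2^{1-k}\psi(F).$$

By Lemma 5(b), for each $k\ge0$ there are at most $2^kCd/\eta$ facets of level $k$.

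The *level of a vertex* of $F$ is the least $k\ge0$ such that the vertex lies on at least $d/2^{k+1}$ facets of level $k$. Such a $k$ exists, because the vertex lies on $d$ facets and $\sum_{k\ge0}2^{-k-1}=1$.

Two vertices of $F$ are *linked* if at least one of the following holds:

1. They are equal or adjacent.
2. Both have level 0, and they share at least $\gamma d$ facets of $F$.
3. Both have the same level $k\ge1$, and they share a facet of level $k$.

A link of the second kind lies in a face of much smaller dimension. A link of the third kind lies in a face of much smaller weight.

**Lemma 7:** A set of pairwise unlinked vertices of $F$ has at most $4^{k+1}C/\eta$ members of level $k$, and $O(\psi(F)^2)$ members in all.

**Proof:** For $k=0$, apply Lemma 3 to the sets of level 0 facets through these vertices, with $\sigma=d/2$ and $\mu=Cd/\eta$. Here $\sigma^2/(2\mu)=\gamma d$, and the bound obtained is $4C/\eta$.

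For $k\ge1$, the sets of level $k$ facets through the members of level $k$ are disjoint. Each has at least $d/2^{k+1}$ elements. So there are at most $2\cdot4^kC/\eta$ such members.

Weights are at least 1, so a level $k\ge1$ occurs only if $2^k\le2\eta\,\psi(F)$. Summing over the levels gives the last statement. □

Let $0\le i<j\le M$. A *chain* from $i$ to $j$ is a sequence $i=i_0<i_1<\dots<i_q=j$ in which the guide vertices $x_F(i_{a-1})$ and $x_F(i_a)$ are linked for every $a$. The chain is *reduced* if no two nonconsecutive members have linked guide vertices.

**Lemma 8:** A reduced chain from $i$ to $j$ can be found by inspecting $O(\psi(F)^2\log M)$ guide vertices of $F$.

**Proof:** Mark the index $i$ and call SEARCH$(i,j)$, defined as follows.

> SEARCH$(g,h)$: If $x_F(h)$ is linked to the guide vertex of a marked index, mark $h$. Otherwise put $e=\lfloor(g+h)/2\rfloor$, call SEARCH$(g,e)$, and then call SEARCH$(e,h)$.

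By induction, $g$ is the largest marked index when a call begins, and $h$ is the largest when it ends. A call with $h=g+1$ marks $h$ at once, by Lemma 6(c). So the recursion has depth $O(\log M)$, and every marked index is reached from $i$ by a chain of marked indices.

Say that a call *splits* if it makes two further calls. Consider the splitting calls neither of whose two subcalls splits. None of them is nested in another, so they are executed one after the other. When one of them begins, the right endpoints of all earlier ones are marked. Since it splits, its own right endpoint is linked to none of these. The right endpoints therefore have pairwise unlinked guide vertices, and by Lemma 7 there are $O(\psi(F)^2)$ of them.

Every splitting call is one of these calls or an ancestor of one. Hence there are $O(\psi(F)^2\log M)$ calls in all. Finally, find a shortest chain from $i$ to $j$ among the marked indices by breadth-first search. A shortest chain is reduced. □

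### 4.4. The pivot rule

The following procedure returns a descending path in $F$ from $x_F(i)$ to $x_F(j)$.

> PATH$(F,i,j)$:
>
> 1. If $\dim F\le d_0$, return the distinct vertices among $x_F(i),\dots,x_F(j)$ in order, locating each change by binary search.
> 2. Otherwise find a reduced chain $i_0<\dots<i_q$ from $i$ to $j$. Let $H_a$ be the smallest face containing $x_F(i_{a-1})$ and $x_F(i_a)$. Return the concatenation of PATH$(H_a,i_{a-1},i_a)$ for $a=1,\dots,q$.

A call that uses step 1 is *terminal*. By Lemma 6(c) it returns a descending path. In particular each vertex occupies an interval of indices, which justifies the binary search. By Lemma 5(c) the path has fewer than $V$ edges.

In step 2 the dimension of $F$ is at least 2, so each $H_a$ is a proper face of $F$ and the recursion ends. By Lemma 6(b), the path returned for $H_a$ runs from $x_F(i_{a-1})$ to $x_F(i_a)$. The pieces therefore fit together.

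**Lemma 9:** If $F$ has dimension $d\ge1$, then PATH$(F,i,j)$ leads to at most $\Pi:=\psi(F)^3d^{\beta}$ terminal calls.

**Proof:** Use induction on $d$. For $d\le d_0$ there is one terminal call, and $\Pi\ge1$. Let $d>d_0$.

Charge the call for $H_a$ to the vertex $x_F(i_{a-1})$, and let $k$ be the level of that vertex. This call leads to at most $\Pi_k$ terminal calls, where

$$\Pi_0=(1-\gamma)^\beta\,\Pi,\qquad \Pi_k=(\eta\,2^{1-k})^3\,\Pi\quad(k\ge1).$$

To see this, note first that $\Pi_k\ge1$. For $k=0$ this holds because $(1-\gamma)d\ge1$. For $k\ge1$ it holds because a facet of level $k$ exists and has weight at least 1. This settles the case $\dim H_a\le1$.

If $\dim H_a\ge2$, the link is of the second or third kind. For the second kind, $k=0$, $\dim H_a\le(1-\gamma)d$ and $\psi(H_a)\le\psi(F)$. For the third kind, $H_a$ lies in a facet of level $k$, so $\psi(H_a)\le\eta2^{1-k}\psi(F)$ by Lemma 5(a). In both cases the induction hypothesis gives the bound $\Pi_k$.

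The even-numbered members of a reduced chain are pairwise unlinked, and so are the odd-numbered ones. By Lemma 7 the chain has at most $8\cdot4^kC/\eta$ members of level $k$. The number of terminal calls is therefore at most

$$\frac{8C}{\eta}\Big[(1-\gamma)^\beta+\sum_{k\ge1}4^k(\eta\,2^{1-k})^3\Big]\Pi=\Big[\frac{8C}{\eta}(1-\gamma)^\beta+64C\eta^2\Big]\Pi .$$

By the choice of $\beta$ and $\eta$, each of the two terms in the last bracket is at most $1/2$. □

The pivot rule is to follow the path returned by PATH$(P,0,M)$.

## 5. Conclusion

Together the lemmas give the main result.

**Theorem 1:** Let problem (1) be of type $(p,r)$, with finite bounds and rational data of encoding length $L$. Given $p$, $r$ and any feasible basis, the rule of section 4.4 reaches an optimal basis in at most

$$2^{O(p+r+1)}\,m^{7p+\beta}$$

primal simplex pivots, degenerate pivots included, where $\beta$ is an absolute constant. The rule is deterministic, and its total running time is $2^{O(r)}m^{O(p+1)}L^{O(1)}$.

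In particular, both quantities are polynomial for networks with gains that have a fixed number of processing nodes of any order and $O(\log m)$ side constraints. They are also polynomial for perturbations of fixed rank of generalized network matrices.

**Proof:** By Lemmas 1 and 6(a), the path gives a sequence of pivots from the starting basis to an optimal one. By Lemmas 5 and 9, its length is at most

$$V\,\psi(P)^3m^\beta\le 8\cdot2^{12d_0}(2m)^p(48m)^{6p}m^\beta .$$

The recursion has depth at most $m$, so there are at most $(m+1)\psi(P)^3m^\beta$ calls. A terminal call computes $O(V\log M)$ guide vertices. Any other call computes at most $2m+1$ weights and $O(\psi(P)^2\log M)$ guide vertices, and tests pairs of these vertices for links. Since $\log M=L^{O(1)}$ and $\psi(P)=m^{O(p+1)}$, the time bound follows. □

The bound on the length of the path used only simplicity and parts (a)–(c) of Lemma 5. Without its size estimates, the proof of Lemma 6 works for any simple polytope: take $\delta$ small enough and $K$ large enough. This gives a general statement, in which constant weights correspond to Kalai's hypothesis.

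**Theorem 2:** Let $P$ be a simple polytope of dimension $D\ge1$, and let $C\ge1$ and $d_0\ge1$. Suppose that a function $\psi$ on the faces of positive dimension and a number $V$ satisfy (a)–(c) of Lemma 5. Then for every linear objective, every vertex is joined to an optimal vertex by a descending path with at most $V\psi(P)^3D^\beta$ edges, where $\beta$ depends only on $C$.

Three limitations remain. The constants have not been optimized, and for $C=60$ the value of $\beta$ is just under $480{,}000$. The rule keeps a plan in memory and solves linear programs to make it. Finally, the exponent grows with $p$. Every problem (1) is of type $(m,0)$, so a pivot bound polynomial in both $m$ and $p$ would prove the polynomial Hirsch conjecture for polytopes. Whether $f(p)\,m^{O(1)}$ pivots suffice, for some function $f$, is left open.

## References

1. *Charnes, A.*, Optimality and degeneracy in linear programming, Econometrica 20 (1952) 160–170.
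2. *Chen, C.-H.J. and M. Engquist*, A primal simplex approach to pure processing networks, Management Science 32 (1986) 1582–1598.
3. *Cohen, E. and N. Megiddo*, Algorithms and complexity analysis for some flow problems, Algorithmica 11 (1994) 320–340.
4. *Dadush, D. and N. Hähnle*, On the shadow simplex method for curved polyhedra, Discrete Comput. Geom. 56 (2016) 882–909.
5. *Dadush, D., S. Kober and Z.K. Koh*, On circuit diameter and straight line complexity, arXiv:2602.05699, 2026.
6. *Dyer, M. and A. Frieze*, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm, Math. Programming 64 (1994) 1–16.
7. *Gass, S. and T. Saaty*, The computational algorithm for the parametric objective function, Naval Res. Logist. Quart. 2 (1955) 39–45.
8. *Kalai, G.*, Upper bounds for the diameter and height of graphs of convex polyhedra, Discrete Comput. Geom. 8 (1992) 363–372.
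9. *Kalai, G. and D.J. Kleitman*, A quasi-polynomial bound for the diameter of graphs of polyhedra, Bull. Amer. Math. Soc. 26 (1992) 315–316.
10. *Koene, J.*, Processing networks: introduction and basis structure, Memorandum COSOR 81-06, Eindhoven University of Technology, 1981.
11. *Koene, J.*, Minimal Cost Flow in Processing Networks, a Primal Approach, thesis, Eindhoven University of Technology, 1982.
12. *Liu, T., D. Ge and Y. Ye*, A curved-path refinement of the Kalai–Kleitman diameter bound, arXiv:2609.33434, 2026.
13. *Matoušek, J.*, Lectures on Discrete Geometry, Springer, New York, 2002.
14. *Natura, B.*, Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958, 2026.
15. *Norton, C.H., S.A. Plotkin and É. Tardos*, Using separation algorithms in fixed dimension, J. Algorithms 13 (1992) 79–98.
16. *Orlin, J.B.*, A polynomial time primal network simplex algorithm for minimum cost flows, Math. Programming 78 (1997) 109–129.
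17. *Schrijver, A.*, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
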